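# Detecting termination in dimension reduction without matrix inversion

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Cook, Li & Chiaromonte (2007) proved that repeated multiplication of a seed matrix by the predictor covariance matrix $\Sigma$ generates subspaces that grow strictly and then stop at the $\Sigma$-envelope of the central subspace. We give a sample version of this population theorem, allowing the number of predictors $p$ to exceed the sample size $n$. Under fourth-moment conditions, a bounded termination index and all the subspace dimensions are recovered when the nonzero singular values of the iterated seed matrices exceed explicit thresholds. Under stronger moment and nondegeneracy conditions, we obtain a normal limit for a test of termination at a fixed step $u$, when $\|\Sigma\|\le1$ and $\mathrm{tr}(\Sigma^2)$ is at least of order $n$ but is $o(n^{1+1/(2u-1)})$. Our main result is the exact limiting power envelope of rotation-invariant tests of termination. It holds for normal regressions with a well-conditioned but otherwise arbitrary covariance matrix, nondegenerate first $u$ steps, and $p\ge n^{1+a}$ for some $a>0$. For a single response, one test attains the envelope at every such alternative that can be detected.

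*Some key words:* Central subspace; Krylov subspace; Power envelope; $\Sigma$-envelope; $U$-statistic.

## 1. INTRODUCTION

The central subspace $S_{Y|X}$ of the regression of $Y$ on $X\in\mathbb R^p$ is the smallest subspace on to which $X$ can be projected without losing information about $Y$. Many methods start from a seed $\nu$ with $\mathrm{span}(\nu)=\Sigma S_{Y|X}$, where $\Sigma=\mathrm{var}(X)$. To avoid inverting $\Sigma$, Cook et al. (2007) considered

$$R_u=(\nu,\Sigma\nu,\ldots,\Sigma^{u-1}\nu),\qquad u=1,2,\ldots.$$

Let $\mathcal M_{Y|X}$ be the $\Sigma$-envelope, the smallest invariant subspace of $\Sigma$ containing $S_{Y|X}$. Their Theorem 1 states that, if $\Sigma$ is positive definite, then

$$\mathrm{span}(R_1)\subset\cdots\subset\mathrm{span}(R_{\tilde u})=\mathcal M_{Y|X}=\mathrm{span}(R_{\tilde u+1})=\cdots,\tag{1}$$

with strict inclusions. The termination index $\tilde u$ is at most the number of eigenspaces of $\Sigma$ not orthogonal to $S_{Y|X}$. Related population results were given by Helland (1990), Gutknecht & Schmelzer (2009) and Cook et al. (2013).

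The construction is intended for $n<p$, but (1) does not say whether the growth and termination can be seen in such a sample. Cook et al. (2007) calibrated their stopping test with $p$ fixed, and left the case $p\to\infty$ open. Later proposals include bootstrap stopping criteria (Yoo, 2013), envelope dimension selection from root-$n$ consistent initial estimators (Zhang & Mai, 2018), and tests for individual partial least squares components (Lenartowicz & Plisiecki, 2026). High-dimensional theory for the iteration has mainly concerned estimation and prediction (Chun & Keleş, 2010; Cook & Forzani, 2019; Castelli, 2026; Lu et al., 2026).

The work closest to ours in technique concerns explained variance. Kong & Valiant (2018) estimated $\nu^T\Sigma^j\nu$ by sums over paths in the Gram matrix, and bounded the variances in a linear model; see also Chen et al. (2024). We use a symmetrized, matrix-valued form of their estimator. Verzelen & Gassiat (2018), Kong & Valiant (2018) and Lu (2026) obtained minimax lower bounds for other functionals by matching moments. Those bounds concern orders of magnitude at specially constructed distributions.

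We first prove a finite-sample version of (1) for the dimensions of the subspaces, without a model for $Y|X$. We then calibrate a test of termination as $p\to\infty$. Finally, under the normality and conditioning assumptions of §4, we determine the best power of an invariant test at each alternative, including the constant. With a single response of unit variance it is asymptotically

$$\Phi\left[\frac{n^{u+1}D_u}{2^{1/2}\{\mathrm{tr}(\Sigma^2)\}^{u+1/2}}-z_\alpha\right],$$

where $D_u$ is the squared distance from $\Sigma^u\nu$ to $\mathrm{span}(R_u)$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $A^+$ for the Moore–Penrose inverse. Projections refer to the usual inner product. The symbol $\sum^*$ denotes summation over distinct indices, and $(n)_s=n!/(n-s)!$. The standard normal distribution function is $\Phi$, and $\Phi(z_\alpha)=1-\alpha$. Positive constants $c$ and $C$ do not depend on $n$ or $p$ and may change between appearances. Limits are taken as $n\to\infty$, with $p$ and the distribution allowed to depend on $n$. Order symbols for matrices refer to the operator norm.

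## 2. POPULATION QUANTITIES AND THEIR ESTIMATION

### 2.1. Seeds and moments

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$. Let $f=f(Y)\in\mathbb R^d$, with $d$ fixed, and put

$$\nu=E(Xf^T),\qquad\Psi=E(ff^T).$$

Taking $f$ to be the response, or a vector of slice indicators, gives the spans of the least squares and inverse regression seeds. We assume $\Sigma>0$, $\nu\ne0$ and $\mathrm{span}(\nu)=\Sigma S_{Y|X}$. The last assumption serves only to identify the terminal subspace as $\mathcal M_{Y|X}$. We also take $E(X)=0$ and $E(f)=0$. Unknown means can be removed by replacing disjoint pairs of observations $(X_i,f_i)$ by their differences divided by $2^{1/2}$, which halves $n$.

Define

$$M_j=\nu^T\Sigma^j\nu,\qquad H_u=R_u^TR_u=(M_{i+j})_{i,j=0}^{u-1},\qquad r_u=\mathrm{rank}(R_u),$$

and let $\gamma_u$ be the smallest nonzero eigenvalue of $H_u$. Let $P_u$ be the projection on to $\mathrm{span}(R_u)$, and $Q_u=I-P_u$. The growth at the next step is measured by

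$$D_u=\nu^T\Sigma^uQ_u\Sigma^u\nu=N^TH_{u+1}N,\qquad N=\begin{pmatrix}-H_u^+m_u\\ I_d\end{pmatrix},\tag{2}$$

where $m_u=(M_u,\ldots,M_{2u-1})^T$. Thus $D_u=0$ if and only if $\tilde u\le u$. Ranks of moment matrices are used in the same way to count mixture components (Lindsay, 1989).

The hypothesis $D_u=0$ is the one tested by Cook et al. (2007). By their Lemma 1, their hypothesis is $B_{u+1}=B_u$, where $B_u=R_u(R_u^T\Sigma R_u)^+R_u^T\nu$. If it holds, the columns of $\nu-\Sigma B_u$ both lie in and are orthogonal to $\mathrm{span}(R_{u+1})$. Hence $\Sigma^{-1}\nu=B_u$, so $\mathrm{span}(R_u)$ is invariant under $\Sigma^{-1}$, and $D_u=0$. The converse follows from (1).

### 2.2. Recovering the sequence of dimensions

An unbiased, symmetric estimator of $M_j$ is

$$\hat M_j=\frac1{(n)_{j+2}}\sum\nolimits^* f_{i_0}(X_{i_0}^TX_{i_1})\cdots(X_{i_j}^TX_{i_{j+1}})f_{i_{j+1}}^T.\tag{3}$$

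Define $\hat H_u$ and $\hat m_u$ by substituting (3) into $H_u$ and $m_u$.

*Condition 1.* We have $\|\Sigma\|\le1$, $E\|f\|^4\le\kappa$, and $E(b^TX)^4\le\kappa(b^T\Sigma b)^2$ for all $b\in\mathbb R^p$.

The first inequality fixes the units of $X$. Put

$$\tau=\max\{1,\mathrm{tr}(\Sigma^2)\},\qquad \epsilon_u=\frac{\tau^{1/2}}n\Big(1+\frac\tau n\Big)^{u-1}.$$

Let $\hat\epsilon_u$ be the same expression with $\tau$ replaced by $\hat\tau=\max\{1,(n)_2^{-1}\sum^*(X_i^TX_j)^2\}$. For $\omega>0$, count the eigenvalues of $\hat H_v$ that exceed $\omega\hat\epsilon_v$, and let $\hat r_u$ be the largest of these counts over $v\le u$.

**THEOREM 1.** *Assume Condition 1, fix an integer $\bar u$, and let $n\ge2\bar u$. There is a constant $C$, depending only on $\kappa$, $d$ and $\bar u$, such that the following holds with probability at least $1-C(\omega^{-1}+n^{-1})$. For every $u\le\bar u$ we have $\hat r_u\le r_u$, with equality if $\gamma_u\ge8\omega\epsilon_u$. In particular, if $\tilde u<\bar u$ and $\gamma_u\ge8\omega\epsilon_u$ for all $u\le\tilde u$, then on this event*

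$$\hat r_1<\cdots<\hat r_{\tilde u}=\dim(\mathcal M_{Y|X})=\hat r_{\tilde u+1}=\cdots=\hat r_{\bar u}.$$

Proofs are collected in the Appendix.

If $\gamma_1,\ldots,\gamma_{\tilde u}$ are bounded away from zero and $\omega$ diverges slowly, recovery is consistent whenever $\tau=o(n^{1+1/(2\tilde u-1)})$. The exponent depends on the number of steps, whatever the number of directions gained at each step.

The sum in (3) need not be enumerated. Let $G=(X_i^TX_j)$ be the Gram matrix, $G_+$ its strictly upper triangular part, and $\mathbb F$ the matrix with rows $f_i^T$. As in Kong & Valiant (2018), the average over increasing indices is $\binom n{j+2}^{-1}\mathbb F^TG_+^{j+1}\mathbb F$. Averaging this over $n_0$ random orderings of the sample approximates $\hat M_j$ with mean squared error at most $C(1+\tau/n)^{j+1}/(n_0n)$; see the proof of Lemma A1. Our theorems are stated for exact averages.

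## 3. TESTING FOR TERMINATION

Let $\hat H_u^-$ be the Moore–Penrose inverse of $\hat H_u$ after all but its $\hat r_u$ largest eigenvalues have been set to zero. Define $\hat N$ by substituting $\hat H_u^-$ and $\hat m_u$ in (2). For a nonrandom symmetric $d\times d$ matrix $A$ with $\|A\|_F=1$, put

$$T_u=\mathrm{tr}(A\hat N^T\hat H_{u+1}\hat N).$$

The default choice is $A=d^{-1/2}I_d$. Only a $ud\times ud$ matrix is inverted.

For a subset $\mathcal I$ of the observations, let $T_u(\mathcal I)$ be obtained by computing $\hat H_{u+1}$ from $\mathcal I$ alone, keeping $\hat N$ unchanged. Following the unbiased variance estimation of Wang & Lindsay (2014), set

$$\hat\sigma^2=-\mathop{\rm ave}_{|\mathcal I|=\lfloor n/2\rfloor}\{T_u(\mathcal I)-T_u\}\{T_u(\mathcal I^c)-T_u\}.$$

*Condition 2.* For each $r\ge2$ there is a constant $\kappa_r$ such that $E\|f\|^r\le\kappa_r$ and $E|b^TX|^r\le\kappa_r(b^T\Sigma b)^{r/2}$ for all $b$. Also, $\mathrm{var}(X^TBX)\le\kappa\,\mathrm{tr}\{(B\Sigma)^2\}$ for all symmetric $B$.

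The requirements on $X$ hold if $\Sigma^{-1/2}X$ has independent, uniformly sub-Gaussian coordinates. They do not restrict the form of the dependence of $Y$ on $X$.

**THEOREM 2.** *Fix $u$. Assume Conditions 1 and 2, $\Psi\ge cI_d$, $\gamma_u\ge c$, $n=O(\tau)$, $\omega\to\infty$ and $\omega\epsilon_u\to0$. Then $\hat\sigma^2>0$ with probability tending to one, and*

$$\{T_u-\mathrm{tr}(AD_u)\}/\hat\sigma\to N(0,1)$$

*in distribution. If also $\tau/n\to\infty$, then*

$$\hat\sigma^2=s_u^2\,\mathrm{tr}\{(A\Psi)^2\}\{1+o_p(1)\},\qquad s_u^2=2\tau^{2u+1}/n^{2u+2}.$$

Under these assumptions, the test that rejects $\tilde u\le u$ when

$$T_u>z_\alpha\hat\sigma\tag{4}$$

has limiting level $\alpha$. For well-conditioned $\Sigma$, the permitted range runs from $p$ proportional to $n$ up to $p=o(n^{1+1/(2u-1)})$.

## 4. THE POWER ENVELOPE

Call a test invariant if it is unchanged when all the $X_i$ are multiplied by the same orthogonal matrix. Such a transformation does not alter $\tilde u$. Both (4) and the statistic of Cook et al. (2007) are invariant.

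Let $\mathbb P_1$ be a centred normal distribution for $(X,Y)$, with $f(Y)=Y\in\mathbb R^d$. Define $\mathbb P_0$ by making $(P_uX,Y)$ independent of $Q_uX$ while keeping the distribution of each. This replaces $\Sigma$ by $P_u\Sigma P_u+Q_u\Sigma Q_u$ and preserves $\nu$, $\Psi$ and $R_u$. Hence $\tilde u\le u$ under $\mathbb P_0$. It also preserves upper and lower bounds on the eigenvalues of the joint covariance matrix. The construction is the matrix form of Gauss quadrature (Golub & Meurant, 2010).

**THEOREM 3.** *Fix $u$ and $\alpha\in(0,1)$. Suppose that, under $\mathbb P_1$, the covariance matrix of $(X,Y)$ has all eigenvalues in $[c,1]$, that $\gamma_u\ge c$, and that*

$$\|\Psi^{-1/2}D_u\Psi^{-1/2}\|_F/s_u\to\theta<\infty.$$

*Let $p\ge n^{1+a}$ for some fixed $a>0$.*

*(i) Every sequence of invariant tests $\phi_n$ with $\limsup E_{\mathbb P_0}(\phi_n)\le\alpha$ satisfies*

$$\limsup E_{\mathbb P_1}(\phi_n)\le\Phi(\theta-z_\alpha).$$

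*(ii) If $\theta>0$, the test (4) with $\omega=\log n$ and $A$ a positive multiple of $\Psi^{-1}D_u\Psi^{-1}$ has limiting level $\alpha$ under $\mathbb P_0$ and limiting power $\Phi(\theta-z_\alpha)$ under $\mathbb P_1$.*

For $d=1$ we have $A=1$ whatever the alternative. The test is then asymptotically uniformly most powerful among invariant tests, over the alternatives in (ii). Neither the number of distinct eigenvalues of $\Sigma$ nor the dimension of the envelope is restricted. The competing tests in (i) may use complete knowledge of both distributions up to rotation.

A test that is not invariant becomes invariant when averaged over rotations. If it holds its level uniformly over the rotations of $\mathbb P_0$, then (i) bounds its average power over the rotations of $\mathbb P_1$.

For $d=1$, Theorem 3 also shows that the order of the threshold in Theorem 1 is necessary at each of these regressions with $\tilde u>u$. The identity $H_{u+1}^{-1}=\mathrm{diag}(H_u^{-1},0)+NN^T/D_u$ gives $D_u\le C\gamma_{u+1}$, and $s_u\sim2^{1/2}\epsilon_{u+1}$. Thus, unless $\gamma_{u+1}/\epsilon_{u+1}\to\infty$, no invariant estimator of $\tilde u$ is consistent under both $\mathbb P_0$ and $\mathbb P_1$.

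The proof of (i) hides the leading Krylov coordinates among the other predictors without changing $G$. Given the resulting matrix, the responses are nearly normal, and $M_j$ enters their covariance matrix multiplied by a Chebyshev polynomial of degree $j+1$ in the standardized Gram matrix. A related connection between likelihood ratios, cycle counts and Chebyshev polynomials is known for random graphs (Banerjee & Ma, 2017).

## 5. DISCUSSION

In the setting of Theorem 3, each further step of the iteration multiplies the smallest detectable growth by $\mathrm{tr}(\Sigma^2)/n$. A small envelope therefore does not by itself make the stopping problem easy. For a single response and a fixed positive $D_1$, invariant tests can distinguish $\tilde u=1$ from $\tilde u=2$ consistently if and only if $p=o(n^{4/3})$.

Our results concern the dimensions and the termination of the sequence (1), for a bounded number of steps. They do not give a consistent estimator of the orientation of the envelope when $p\gg n$. Theorem 2 covers $p$ proportional to $n$, but we claim no optimality there, and we give no reference distribution when $\tau=o(n)$. The accuracy of the normal approximation in small samples has not been examined.

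## APPENDIX

### *Proofs*

A path kernel of order $s$ is a function of $s$ observations of the form

$$k=g(X_1,f_1)\Big\{\prod_{t=1}^{s-1}X_t^T\Sigma^{a_t}X_{t+1}\Big\}g'(X_s,f_s),$$

where the $a_t$ are nonnegative integers and each of $g,g'$ is a coordinate of $f$ or a linear form $b^TX$ with $\|b\|\le C$. Consecutive pairs of observations are its edges. Let $E_t$ integrate out observation $t$, and put

$$\bar k=\prod_t(1-E_t)k,\qquad\mathcal U(k)=(n)_s^{-1}\sum\nolimits^*\bar k.$$

**LEMMA A1.** *Under Condition 1, each entry of $\hat M_j-M_j$ is a sum of boundedly many $\mathcal U(k)$ of orders $1\le s\le j+2$, and $E\{\mathcal U(k)^2\}\le C\tau^{s-1}/n^s$.*

*Proof.* The summand in (3) is a product of independent matrices $fX^T,XX^T,\ldots,XX^T,Xf^T$. Write each as its mean plus a centred matrix, and expand. Since $\|\nu\|\le C$, a term with $s$ centred factors has entries $\bar k$ of order $s$.

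If $E(g^4)\le C$, the Cauchy–Schwarz inequality gives $E\{g^2(X^T\Sigma^ax)^2\}\le Cx^T\Sigma x$. Minkowski's inequality in an eigenbasis of $\Sigma$ gives $E(X^T\Sigma X)^2\le\kappa\tau^2$. Integrating out the first observation in $k^2$ therefore gives at most $C\tau$ times an expression of the same form, with $g=(X^T\Sigma X/\tau)^{1/2}$. By induction, $E(\bar k^2)\le E(k^2)\le C\tau^{s-1}$.

Copies of $\bar k$ with different index sets are uncorrelated, and each has weight $O(n^{-s})$. This proves the bound. The weights are also $O(n^{-s})$ in the average over increasing indices, which gives the error bound at the end of §2.2. □

*Proof of Theorem 1.* Let $\dot R$ be the derivative of $R_u$, as a function of $(\nu,\Sigma)$, in the direction $(n^{-1}\sum X_if_i^T-\nu,\ n^{-1}\sum X_iX_i^T-\Sigma)$. By the product rule, the terms of order one in $\hat H_u-H_u$ sum to $R_u^T\dot R+\dot R^TR_u$. The other terms have orders $2\le s\le2u$, so their mean square is at most $C\epsilon_u^2$ by Lemma A1.

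Since $P_u$ has rank at most $ud$, Condition 1 gives $E\|P_u\dot R\|_F^2\le C/n\le C\epsilon_u$. Hence

$$\hat H_u=(R_u+P_u\dot R)^T(R_u+P_u\dot R)+\Delta,\qquad E\|\Delta\|\le C\epsilon_u.$$

Let $l_i$ be the ordered eigenvalues of $H_u$, and $\hat l_i$ the positive parts of those of $\hat H_u$. Weyl's inequalities give $|\hat l_i^{1/2}-l_i^{1/2}|\le\|\Delta\|^{1/2}+\|P_u\dot R\|$. Thus, with probability at least $1-C/\omega$,

$$\max_i|\hat l_i^{1/2}-l_i^{1/2}|<(\omega\epsilon_u/2)^{1/2}\qquad(u\le\bar u).$$

Also $E(X_1^TX_2)^4\le\kappa^2\tau^2$, so $E(\hat\tau/\tau-1)^2\le C/n$. Therefore $1/2\le\hat\epsilon_u/\epsilon_u\le2$ for all $u\le\bar u$ with probability at least $1-C/n$.

On both events, $l_i=0$ implies $\hat l_i<\omega\hat\epsilon_u$, while $l_i\ge8\omega\epsilon_u$ implies $\hat l_i>9\omega\epsilon_u/2>\omega\hat\epsilon_u$. The theorem follows from the monotonicity of $r_u$ and (1). □

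**LEMMA A2.** *Assume Conditions 1 and 2 and $\tau\to\infty$. For path kernels $k_1,\ldots,k_r$ of fixed orders $s_i$, put $\xi_i=n^{s_i/2}\tau^{-(s_i-1)/2}\mathcal U(k_i)$. Then*

$$E(\xi_1\cdots\xi_r)=\sum\prod E(\xi_i\xi_j)+o(1),$$

*where the sum is over pairings of $\{1,\ldots,r\}$ and the product is over pairs. Moreover, the part $O_{ij}$ of the double sum $\xi_i\xi_j$ in which the two index sets intersect satisfies $O_{ij}=E(\xi_i\xi_j)+o_p(1)$.*

*Proof.* By Condition 2 and Minkowski's inequality, each fixed $L^t$ norm of an edge factor is $O(\tau^{1/2})$. By Hölder's inequality, a product with $e$ edge factors has $L^t$ norms $O(\tau^{e/2})$. If $k$ has order $s\ge2$, integrating out one observation gives a path kernel of order $s-1$. Hence $\bar k-k$ has $L^t$ norms $O(\tau^{(s-2)/2})$.

Expand $E(\xi_1\cdots\xi_r)$ as a sum over $r$ paths, and let $e=\sum(s_i-1)$. A term vanishes unless every index used lies in at least two paths. Terms with fewer than $\sum s_i/2$ distinct indices contribute $O(n^{-1/2})$ in total. In the remaining terms each index lies in exactly two paths. There we may replace $\bar k_i$ by $k_i$ whenever $s_i\ge2$, at a total cost $O(\tau^{-1/2})$.

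Suppose that an edge $\{v,w\}$ occurs only once. The product is then $(X_v^T\Sigma^aX_w)g_vg_w$, where $g_v$ does not involve observation $w$ and $g_w$ does not involve observation $v$. Since $\|E_v(X_vg_v)\|^2\le E_v(g_v^2)$, its expectation is at most

$$\{E(g_v^2)E(g_w^2)\}^{1/2}=O(\tau^{(e-1)/2})\tag{A1}$$

in absolute value. Such terms also contribute $O(\tau^{-1/2})$.

If no edge occurs only once, two adjacent edges of a path must be repeated in the same second path, because their common index lies in just two paths. The paths therefore form disjoint pairs with equal index sets. The terms belonging to a given pairing sum to $\prod E(\xi_i\xi_j)+o(1)$. This proves the first assertion.

For the second, $E(O_{ij})=E(\xi_i\xi_j)$. Apply the same enumeration to $E(O_{ij}^2)$. The first two paths must intersect, as must the last two, so only one pairing is possible. Thus $E(O_{ij}^2)=\{E(\xi_i\xi_j)\}^2+o(1)$. □

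*Proof of Theorem 2.* Put $T^0=\mathrm{tr}(AN^T\hat H_{u+1}N)$, which has mean $\rho=\mathrm{tr}(AD_u)$, and let $\sigma^2=\mathrm{var}(T^0)$. The matrix $N$ is bounded because $\gamma_u\ge c$.

We first evaluate $\sigma^2$. With $\ell=2u+1$, the component of highest order in $T^0$ is $\mathcal U(k_A)$, where

$$k_A=(f_0^TAf_\ell)\prod_{t=1}^\ell X_{t-1}^TX_t.$$

This kernel is unchanged by reversal. Any other nontrivial permutation changes its set of edges, so (A1) gives $\mathrm{var}\{\mathcal U(k_A)\}=\{2E(k_A^2)+o(\tau^\ell)\}/n^{\ell+1}$.

If $E(g^2)\le C$, the matrix $B=E(gXX^T)$ satisfies $-C\Sigma\le B\le C\Sigma$. Condition 2 gives $\mathrm{var}(X^TBX)\le C\tau$ and

$$E(X^TBX)=E(gX^T\Sigma X)=\tau E(g)+O(\tau^{1/2}).$$

Thus integrating across one squared edge and dividing by $\tau$ replaces $g$ by a function within $O(\tau^{-1/2})$ of $E(g)$ in $L^2$. Start from the products of two coordinates of $f_0$ and repeat $\ell$ times, to obtain $E(k_A^2)=\tau^\ell[\mathrm{tr}\{(A\Psi)^2\}+o(1)]$.

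Components of different orders are uncorrelated. Lemma A1 and $n=O(\tau)$ now give $c\epsilon_{u+1}\le\sigma\le C\epsilon_{u+1}$. They also give $\sigma^2\sim s_u^2\mathrm{tr}\{(A\Psi)^2\}$ when $\tau/n\to\infty$.

Consequently $(T^0-\rho)/\sigma=\sum a_i\xi_i$ with bounded coefficients. By Lemma A2 its moments converge to those of $N(0,1)$.

Let $\hat\sigma_0^2$ be $\hat\sigma^2$ computed with $N$ in place of $\hat N$. Both $T^0(\mathcal I)$ and $T^0(\mathcal I^c)$ average to $T^0$, so

$$\hat\sigma_0^2=(T^0-\rho)^2-\mathrm{ave}\{T^0(\mathcal I)-\rho\}\{T^0(\mathcal I^c)-\rho\}.$$

The last term averages products of centred kernels over disjoint index sets. Up to factors $1+O(n^{-1})$, it removes the disjoint part $\xi_i\xi_j-O_{ij}=O_p(1)$ of each product. Hence $\hat\sigma_0^2/\sigma^2=\sum a_ia_jO_{ij}+o_p(1)=1+o_p(1)$.

It remains to replace $N$ by $\hat N$. Put $\eta=(\epsilon_u\epsilon_{u+1})^{1/2}$. Lemma A1 gives $\hat H_u-H_u=O_p(\epsilon_u)$ and $\hat m_u-m_u=O_p(\eta)$. By Theorem 1, $\hat r_u=r_u$ with probability tending to one. The gap $\gamma_u\ge c$ then gives $\hat H_u^--H_u^+=O_p(\epsilon_u)$, and so $\hat N-N=O_p(\eta)$.

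Only the first $ud$ rows of $\hat N-N$ are nonzero, and those rows of $H_{u+1}N$ vanish. Therefore $T_u-T^0=O_p(\eta^2)=o_p(\sigma)$. Lemma A1 applied to half-samples likewise shows that $T_u(\mathcal I)-T_u$ differs from $T^0(\mathcal I)-T^0$ by $O_p(\eta^2)$ in root mean square over $\mathcal I$, and the same holds for $\mathcal I^c$. The Cauchy–Schwarz inequality gives $\hat\sigma^2-\hat\sigma_0^2=o_p(\sigma^2)$. □

For Theorem 3 we use two known results. First, for a standard normal vector $g$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that

$$\mathrm{pr}\{|g^TAg-\mathrm{tr}(A)|>x\}\le2\exp\{-c\min(x^2/\|A\|_F^2,\ x/\|A\|)\}.\tag{A2}$$

Secondly, let $X_0\in\mathbb R^{n\times q}$ have independent $N(0,B)$ rows, with $cI\le B\le I$ and $q/n\to\infty$. Then the empirical spectral distribution of $\{X_0X_0^T-\mathrm{tr}(B)I\}/\{n\,\mathrm{tr}(B^2)\}^{1/2}$ converges in probability to the semicircle law on $[-2,2]$. This follows from Wang & Paul (2014), applied along subsequences on which the spectral distribution of $B$ converges.

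**LEMMA A3.** *Let $X_0$ be as above and put $\zeta=n/\mathrm{tr}(B^2)$. Independently, let $U\in\mathbb R^{n\times m}$ have independent $N(0,J)$ rows, where $m$ is bounded and $J=\mathrm{diag}(\lambda_1,\ldots,\lambda_m)$ with $\lambda_j\in[c,1]$. Let $b$ be a nonrandom matrix with $q$ rows and at most $d$ columns.*

*There is a random $V\in\mathbb R^{q\times m}$ such that $(X_0,V)$ is independent of $U$, $X_0V=0$, $b^TV=0$ and $K=V^TV=I+O_p(q^{-1/2})$, and such that $Z=X_0+UK^{-1/2}V^T$ has the following properties.*

*(i) Given $Z$, the law of $ZV$ is within $o_p(1)$ in total variation of that of a matrix with independent columns $N\{0,\lambda_jF(\lambda_j)\}$. The function $F$ depends on $Z$ but not otherwise on $J$. With probability tending to one,*

$$F(\lambda)=I+\sum_{j\ge1}\zeta^{j/2}\lambda^jF_j\quad(|\lambda|\le1),\qquad\|F_j\|\le C^j.$$

*The $F_j$ are symmetric, and $n^{-1}\mathrm{tr}(F_j^2)\to1$ in probability for each fixed $j$.*

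*(ii) The laws of $Z$ for any two such sequences $J$ differ by $o(1)$ in total variation.*

*Proof. Step 1: construction.* Write $\Omega=B^{-1}$ and $\tau_B=\mathrm{tr}(B^2)$, and let $\Pi$ project on to $\mathrm{span}(b)^\perp$. Put

$$\Theta=c_0\Pi B^2\Pi/\tau_B.$$

Given $X_0$, draw the columns $v_j$ of $V$ independently from $N(0,\Theta)$ conditioned on $X_0v_j=0$. Conditioning reduces the covariance by a matrix of rank $n$ and norm $O(1/q)$. We may therefore choose $c_0=1+O(\zeta)$ so that $E\|v_1\|^2=1$. Then

$$\mu=E(v_1^T\Omega v_1)=\mathrm{tr}(B)/\tau_B+O(\zeta).$$

For $z\in\mathbb R^{n\times q}$, put $K'=V^T\Omega V$, $L=V^Tz^TzV/n$ and $L'=V^Tz^Tz\Omega V/n$. Let $t$ collect the entries of

$$q^{1/2}(K-I),\quad q^{1/2}(K'-\mu I),\quad n^{1/2}(L-J),\quad n^{1/2}(L'-\mu J),$$

and let $|t|$ be its largest absolute entry.

At $z=Z$ we have $t=O_p(1)$. Indeed, $K$ and $K'$ are within $O_p(q^{-1/2})$ of their means given $X_0$, which are multiples of $I$. Changing one row of $X_0$ changes those means by $O(1/q)$, so their variances are $O(n/q^2)$ by the Efron–Stein inequality. For $L$ and $L'$, use

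$$ZV=UK^{1/2},\qquad Z\Omega V=X_0\Omega V+UK^{-1/2}K',$$

together with $E\|X_0\Omega V\|_F^2=O(n)$ and the independence of $U$.

*Step 2: a normal approximation.* By (A2) and a union bound over nets of the unit sphere in $\mathbb R^n$, the bounds

$$\|z\|\le Cq^{1/2},\qquad\|zAz^T-\mathrm{tr}(AB)I\|\le C\|A\|(nq)^{1/2},\qquad\|zy\|\le Cn^{1/2}\|y\|$$

hold at $z=X_0$ with probability tending to one, for any bounded number of nonrandom matrices $A$ and vectors $y$. They also hold at $z=Z$, because $\|Z-X_0\|=\|U\|\le Cn^{1/2}$ with probability tending to one. Let $\mathcal Z$ be the set where they hold for $A=I,\Theta,\Omega\Theta,\Omega\Theta\Omega\Theta\Omega$, and for an orthonormal basis $y$ of the range of $\Omega\Theta\Omega-c_0I/\tau_B$, which has bounded rank. The estimates below are uniform on $\mathcal Z$.

For complex $|\lambda|\le\zeta^{-1/2}$, define

$$\Theta_\lambda=\Theta(I+n\lambda\Omega\Theta)^{-1}=\Theta-n\lambda\Theta\Omega\Theta+O(\zeta/q),\qquad S_{ij}=z\Omega^i\Theta_\lambda\Omega^jz^T.$$

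Put $W=\{zz^T-\mathrm{tr}(B)I\}/(n\tau_B)^{1/2}$. On $\mathcal Z$ we have $\|W\|\le C$ and

$$S_{00}=\mathrm{tr}(\Theta B)I+O(\zeta^{1/2}),\qquad S_{10}=S_{01}^T=I+O(\zeta^{1/2}),$$

$$S_{11}=\mu I+\zeta^{1/2}W-\zeta\lambda I+O(\zeta),$$

where $\mathrm{tr}(\Theta B)\ge c$. The last line uses $\mathrm{tr}(\Omega\Theta\Omega\Theta)=\{1+O(\zeta)\}/\tau_B$. Define $F$ by

$$F(\lambda)^{-1}=I+\lambda\{\mu I-S_{11}+(S_{10}-I)S_{00}^{-1}(S_{01}-I)\}.\tag{A3}$$

With $w=\zeta^{1/2}\lambda$, the right side is $I-wW+w^2I+O(\zeta^{1/2})$. Thus $F$ is analytic and bounded on a fixed disc in $w$, and $F(0)=I$.

Now $(1-wx+w^2)^{-1}=\sum\pi_j(x)w^j$, where the Chebyshev polynomials $\pi_j(2\cos y)=\sin\{(j+1)y\}/\sin y$ are orthonormal for the semicircle law. Cauchy's estimates give $\|F_j\|\le C^j$, and $F_j=\pi_j(W)+o(1)$ for fixed $j$. Since $ZZ^T=X_0X_0^T+UU^T$, the semicircle limit applies to $W$ at $z=Z$. Hence $n^{-1}\mathrm{tr}(F_j^2)\to1$ in probability.

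Let $\mathcal N_z$ be the law of $V$ with independent columns, the $j$th having density relative to $N(0,\Theta)$ proportional to

$$\exp\{-\tfrac12(\mu+\lambda^{-1})\|zv\|^2+(zv)^Tz\Omega v-\tfrac12n\lambda v^T\Omega v\},\qquad\lambda=\lambda_j.\tag{A4}$$

The last term changes $\Theta$ to $\Theta_\lambda$. Under $N(0,\Theta_\lambda)$, given $zv=y$, the vector $z\Omega v$ has mean $S_{10}S_{00}^{-1}y$ and covariance $S_{11}-S_{10}S_{00}^{-1}S_{01}$. Integrating it out leaves a normal density for $y$ with precision $\lambda^{-1}F(\lambda)^{-1}>0$. Thus (A4) defines a proper normal law under which $zv\sim N\{0,\lambda F(\lambda)\}$. Its normalizing integral is $\{\det F(\lambda)/\det S_{00}(\lambda)\}^{1/2}$ times a factor not depending on $z$.

Under this law, given $zv=y$, the covariance of $v$ is at most $\Theta_\lambda$, and its mean is a linear function of $y$ of norm $O(q^{-1/2})$. The covariance of $v$ therefore has norm $O(1/q)$. It differs from $\Theta_\lambda$ by rank at most $2n$, so its trace is $1+O(\zeta)$.

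Let $\bar t(z)$ be the mean of $t$ under $\mathcal N_z$. Up to a constant, each entry of $t$ is a quadratic form in standard normal variables with Frobenius norm $O(1)$. For $K,K'$ its operator norm is $O(q^{-1/2})$ and its mean is $O(q^{1/2})$. For $L,L'$ these quantities are $O(n^{-1/2})$ and $O(n^{1/2})$. Hence $t$ has bounded variance, and (A2) gives

$$\mathcal N_z(|t|\le|\bar t|/2)\le2\exp(-c|\bar t|^2).\tag{A5}$$

For a large constant $C$, the set $\mathcal D=\{\|K-I\|\le1/2,\ \|L\|+\|L'\|\le C\}$ has probability tending to one under both $\mathcal N_z$ and the true law.

*Step 3: comparison with the true law.* Before conditioning, the density of $X_0V$ at zero given $X_0$ is proportional to $\det(X_0\Theta X_0^T)^{-m/2}$. For fixed $V$, the map $X_0\mapsto X_0V$ has Jacobian $\det(K)^{n/2}$, and $(X_0,U)\mapsto Z$ is an isometry on $\{X_0V=0\}$. By the coarea formula, the density of $(Z,V)$ relative to Lebesgue measure times $N(0,\Theta)^{\otimes m}$ is proportional to

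$$\det(X_0\Theta X_0^T)^{m/2}\det(K)^{-n/2}\exp\{-\tfrac12\mathrm{tr}(X_0\Omega X_0^T)-\tfrac12\mathrm{tr}(UJ^{-1}U^T)\},$$

where $X_0=z-zVK^{-1}V^T$ and $U=zVK^{-1/2}$.

On $\mathcal D$, the matrix $X_0\Theta X_0^T-z\Theta z^T$ has bounded rank and norm $O(\zeta^{1/2})$. The first factor is therefore $\det(z\Theta z^T)^{m/2}\{1+O(\zeta^{1/2})\}$. The others equal $\exp\{-\mathrm{tr}(z\Omega z^T)/2+ng/2\}$, where

$$g=-\log\det K+2\,\mathrm{tr}(K^{-1}L')-\mathrm{tr}\{(K^{-1}K'K^{-1}+K^{-1/2}J^{-1}K^{-1/2})L\}.$$

Expand $g$ at $(K,K',L,L')=(I,\mu I,J,\mu J)$. The derivative in $K$ is $-I-2\mu J+2\mu J+I=0$. Apart from a constant, the linear part is

$$2\,\mathrm{tr}(L')-\mathrm{tr}\{(\mu I+J^{-1})L\}-\mathrm{tr}(JK'),$$

which gives (A4). Since $g$ is affine in $(L,L')$, its remainder on $\mathcal D$ is at most $C|t|^2(nq)^{-1/2}$ in absolute value. For $z\in\mathcal Z$, the joint law on $\mathcal D$ is consequently

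$$\psi_J(z)\exp[O\{\zeta^{1/2}(1+|t|^2)\}]\,\mathcal N_z(dV)\,dz,\tag{A6}$$

where

$$\psi_J(z)=a_J\,\psi(z)\prod_j\{\det F(\lambda_j)/\det S_{00}(\lambda_j)\}^{1/2}.$$

Here $a_J$ does not depend on $z$, and $\psi$ does not depend on $J$.

Let $p_J$ be the density of $Z$, and put $t_0=\zeta^{-1/8}$. Integrating (A6) over $\mathcal D\cap\{|t-\bar t|\le t_0\}$ gives, for every $z\in\mathcal Z$,

$$p_J(z)\ge\{1-o(1)\}\psi_J(z)\exp(-C\zeta^{1/2}|\bar t|^2).\tag{A7}$$

Integrating instead over $\mathcal E=\mathcal D\cap\{|t|\le t_0\}$ gives

$$p_J(z)\,\mathrm{pr}(\mathcal E\mid Z=z)=\{1+o(1)\}\psi_J(z)\mathcal N_z(\mathcal E).$$

By Step 1, $\mathrm{pr}(\mathcal E\mid Z)\to1$ in probability. Therefore

$$\mathcal N_Z(\mathcal E)\ge\{1-o_p(1)\}\exp(-C\zeta^{1/2}|\bar t|^2).$$

For large $n$ this is incompatible with (A5) when $|\bar t|>2t_0$. So $|\bar t(Z)|\le2t_0$ with probability tending to one, and the same inequality now gives $\mathcal N_Z(\mathcal E)\to1$ in probability.

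Both conditional laws of $V$ thus concentrate on $\mathcal E$, where by (A6) their density ratio is asymptotically constant. This proves (i), and also

$$p_J(Z)=\{1+o_p(1)\}\psi_J(Z).\tag{A8}$$

*Step 4: the marginal law.* For two choices $J_0,J_1$, construct $Z_0,Z_1$ from the same $(X_0,V)$, so that $Z_1-Z_0$ has bounded rank.

A change of bounded rank in $z$ within $\mathcal Z$ changes the covariance in (A4) by a matrix of bounded rank and norm $O(1/q)$. It therefore changes $\bar t$ by $O(n^{-1/2})$. It changes $S_{00}(\lambda_j)$ and $F(\lambda_j)^{-1}$ by matrices of bounded rank and norm $O(\zeta^{1/2})$. It therefore changes $\chi=\log(\psi_{J_1}/\psi_{J_0})$ by $o(1)$.

Put $\Lambda=\log(p_{J_1}/p_{J_0})$. At each $Z_i$, apply (A8) to its own density and (A7) to the other. This yields

$$\Lambda(Z_1)\le\chi(Z_1)+o_p(1)=\chi(Z_0)+o_p(1)\le\Lambda(Z_0)+o_p(1).$$

Since $\tanh$ is bounded, increasing and Lipschitz,

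$$\int\frac{(p_{J_1}-p_{J_0})^2}{p_{J_1}+p_{J_0}}=E\tanh\{\Lambda(Z_1)/2\}-E\tanh\{\Lambda(Z_0)/2\}\le o(1).$$

The left side is at least $(\int|p_{J_1}-p_{J_0}|)^2/2$, which proves (ii). □

*Proof of Theorem 3. Part (i).* Fix an integer $h>u+1+1/a$. Using the matrices $R_j$ of $\mathbb P_1$, let $X^{(1)},X^{(2)},X^{(3)}$ be orthonormal coordinates of $X$ in

$$\mathrm{span}(R_h),\qquad\mathrm{span}(R_{h+1})\cap\mathrm{span}(R_h)^\perp,\qquad\mathrm{span}(R_{h+1})^\perp.$$

The first has bounded dimension. The second has dimension at most $d$ and may be empty. The joint covariance matrices under $\mathbb P_0$ and $\mathbb P_1$ differ only in $\mathrm{var}(X^{(1)})$, whose values we denote by $J_0$ and $J_1$.

Let $Y'=X^{(2)}-b^TX^{(3)}$ be the residual from the population regression of $X^{(2)}$ on $X^{(3)}$, and put $Y^*=(Y^T,Y'^T)^T$. Since $\Sigma\,\mathrm{span}(R_h)\subseteq\mathrm{span}(R_{h+1})$, the vector $(X^{(1)},Y^*)$ is independent of $X^{(3)}$ under both laws. Its covariance matrix is a Schur complement, so its eigenvalues lie in $[c,1]$. The matrices

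$$\Psi^*=\mathrm{var}(Y^*)=\mathrm{diag}(\Psi,\Psi'),\qquad\nu^*=\mathrm{cov}(X^{(1)},Y^*)=(\nu,\nu')$$

are common to both laws. Here $\nu$ is expressed in the coordinates of $X^{(1)}$.

Apply Lemma A3 with $X_0$ the data matrix of $X^{(3)}$, and $U$ that of $X^{(1)}$ in an eigenbasis of $J_i$. Then $\zeta\sim n/\tau$ and $\zeta=O(n^{-a})$. Let $\mathbb Y'$ and $\mathbb Y^*$ be the data matrices of $Y'$ and $Y^*$. The Gram matrix is

$$G=ZZ^T+(\mathbb Y'+Zb)(\mathbb Y'+Zb)^T.$$

An invariant test depends on the predictors only through $G$. It is therefore enough to bound the power of tests based on $(Z,\mathbb Y^*)$.

In the regression of $\mathbb Y^*$ on $U$, replace $U$ by $ZV=UK^{1/2}$. The conditional mean changes by $O_p(\zeta^{1/2})$ in Frobenius norm, and the error covariance is bounded below. The cost in total variation is thus $o(1)$. By Lemma A3, at a further cost $o(1)$, we may assume that $Z$ has the same law under both hypotheses and that $\mathrm{vec}(\mathbb Y^*)$ given $Z$ is centred normal with covariance

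$$\Gamma_i=\Psi^*\otimes I_n+\sum_{j\ge0}\zeta^{(j+1)/2}(\nu^{*T}J_i^j\nu^*)\otimes F_{j+1}\qquad(i=0,1).\tag{A9}$$

We compare the two series. Both $J_i$ are block tridiagonal with respect to the successive orthogonal increments of $\mathrm{span}(R_1),\ldots,\mathrm{span}(R_h)$. They differ only in the blocks joining increments $u$ and $u+1$.

The columns of $\nu'$ lie in increment $h$, so $J_1^j\nu'=J_0^j\nu'$ for $j<h-u$. The blocks of $\Gamma_1-\Gamma_0$ involving $\nu'$ are therefore $O_p(\zeta^{(h-u+1)/2})=o_p(n^{-1/2})$.

The columns of $\nu$ lie in the first increment. Hence $\nu^T(J_1^j-J_0^j)\nu$ vanishes for $j<2u$ and equals $D_u$ for $j=2u$. For larger $j$, observe that $Q_u\Sigma R_u=(0,\ldots,0,Q_u\Sigma^u\nu)$, so

$$\|J_1-J_0\|^2=\|Q_u\Sigma P_u\|^2\le\|D_u\|/\gamma_u.$$

The terms of $\nu^TJ_1^j\nu$ that are linear in $J_1-J_0$ vanish, because $J_0$ preserves $\mathrm{span}(R_u)$ and $P_u(J_1-J_0)P_u=0$. Since $\|J_i\|\le1$, it follows that $\|\nu^T(J_1^j-J_0^j)\nu\|\le Cj^2\|D_u\|$.

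As $\theta<\infty$, we have $\zeta^{u+1/2}\|D_u\|=O(n^{-1/2})$. Thus (A9) gives $\Gamma_0=\Psi^*\otimes I_n+o_p(1)$ and

$$\Gamma_1-\Gamma_0=\zeta^{u+1/2}\mathrm{diag}(D_u,0)\otimes F_{2u+1}+o_p(n^{-1/2}).$$

Let $e_j$ be the $O(n)$ eigenvalues of $\Gamma_0^{-1/2}(\Gamma_1-\Gamma_0)\Gamma_0^{-1/2}$. Then $\max|e_j|=O_p(n^{-1/2})$ and, by Lemma A3,

$$\tfrac12\sum e_j^2=\tfrac12n\zeta^{2u+1}\|\Psi^{-1/2}D_u\Psi^{-1/2}\|_F^2+o_p(1)=\theta^2+o_p(1).$$

Under the null hypothesis, with $g_j$ independent standard normal variables given $Z$, the loglikelihood ratio is

$$\tfrac12\sum\Big\{\frac{e_jg_j^2}{1+e_j}-\log(1+e_j)\Big\}=\tfrac12\sum e_j(g_j^2-1)-\tfrac14\sum e_j^2+o_p(1).$$

By Lyapunov's theorem, applied given $Z$, it converges to $N(-\theta^2/2,\theta^2)$. The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting power by $\Phi(\theta-z_\alpha)$. If $\theta=0$, the likelihood ratio tends to one and the bound is $\alpha$.

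*Part (ii).* Since $D_u$ is bounded and $\theta>0$, we have $s_u=O(1)$. Hence $\epsilon_u=O(s_un/\tau)=O(n^{-a})$, and Theorem 2 applies under both laws with $\omega=\log n$. For the stated $A$,

$$\frac{\mathrm{tr}(AD_u)}{s_u[\mathrm{tr}\{(A\Psi)^2\}]^{1/2}}=\frac{\|\Psi^{-1/2}D_u\Psi^{-1/2}\|_F}{s_u}\to\theta.$$

Therefore $T_u/\hat\sigma$ converges to $N(0,1)$ under $\mathbb P_0$ and to $N(\theta,1)$ under $\mathbb P_1$. □
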